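# Size and Tightness of Discrete-Time Changeover Formulations without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard changeover constraints in discrete-time mixed-integer programming (MIP) models separate every two tasks on a unit, whether or not they are consecutive. We study how tight a formulation of a given size can be when changeover times violate the triangle inequality. We consider one unit with $n$ repeatable tasks and $N$ start variables, allow additional continuous variables, and measure the integrality gap over all nonnegative profits on the start variables.

Suppose that changeover times are bounded by a nondecreasing function of the two processing times. We associate an integer $\kappa$ with this bound and show that gap $\gamma$ is achievable with size $N^{O(1+\kappa/\gamma)}$. For sufficiently many tasks and a sufficiently long horizon, size $n^{\Omega(1+\kappa/\gamma)}$ is necessary in the worst case, even for semidefinite formulations. Consequently, a bound that is independent of the unit of time guarantees polynomial-size convex hull formulations if and only if it is at most a constant multiple of the shorter processing time. For processing times within the horizon, bounds given by the harmonic, geometric and arithmetic means lead to worst-case hull sizes $N^{\Theta(1)}$, $N^{\Theta(\log\log N)}$ and $N^{\Theta(\log N)}$.

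**Keywords:** Scheduling; changeovers; extended formulations; integrality gap; lower bounds.

## 1. Introduction

Discrete-time MIP scheduling models have one binary variable for each task and start time. Sequence-dependent changeover times can be enforced in these variables alone (Kondili et al., 1993; Shah et al., 1993; Wolsey, 1997). Velez, Dong and Maravelias (2017) developed five further formulations of this kind, proved that one is facet-defining, and observed that tighter formulations are often larger and slower. They assume that a changeover is shorter than both tasks involved and that the triangle inequality holds, and they discuss relaxing each assumption. Our goal is to find the best possible trade-off between size and tightness when the second assumption is dropped and the first is varied.

Under the triangle inequality, schedules are paths in an acyclic network. A flow formulation then gives their convex hull, as in arc-time-indexed models (Pessoa et al., 2010). Without it, nonconsecutive tasks interact. This situation is familiar from runway scheduling (Beasley et al., 2000), where dynamic programs for restricted reorderings (Balakrishnan and Chandran, 2010) and time-indexed clique inequalities (Avella et al., 2017) have been developed.

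In wireless scheduling, Halldórsson and Tonoyan (2015) studied graphs in which two links conflict whenever their distance is below a function of their lengths. They obtained coloring bounds with doubly logarithmic and iterated-logarithmic factors. In our setting such a function only limits which pairs *may* conflict. For general stable set polytopes, Gajarský et al. (2018) proved parameterized size lower bounds, and Pelleriti and Pokutta (2026) proved exponential bounds for every fixed gap.

We first show that the triangle inequality is unnecessary. If each changeover is shorter than both tasks, the single-unit convex hull has a formulation of cubic size. We then treat every nondecreasing bound on changeover times and determine the worst-case size for each gap, up to a constant factor in the exponent. This requires enough tasks and a horizon that is long enough but polynomial in the number of tasks. It follows that the first assumption of Velez et al. is, up to a constant, the weakest nondecreasing scale-invariant bound that guarantees a constant gap at polynomial size. To our knowledge, neither the cubic formulation nor this characterization was known.

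Section 2 defines the problem. Section 3 gives two formulations, and Section 4 gives lower bounds. Section 5 compares assumptions on changeover times. The two longer proofs are in the appendices. Sets are written in bold.

## 2. Background

### 2.1. Single Unit

There are $n$ tasks and $T$ start times $t\in\{0,\dots,T-1\}$. Processing times $\tau_i\ge1$ and changeover times $\sigma_{ii'}\ge0$ are integers.

A *run* is a pair $v=(i,t)$. It has start $s(v)=t$, length $|v|=\tau_i$, end $e(v)=t+\tau_i$, and binary variable $X_v=X_{it}$. The set $\mathbf V$ of runs has $N=nT$ elements. We write $\sigma_{uv}$ for the changeover time from the task of $u$ to the task of $v$, and define

$$u\to v\iff s(v)\ge e(u)+\sigma_{uv}.\tag{1}$$

Two distinct runs *conflict* if neither $u\to v$ nor $v\to u$. A *schedule* is a set of runs with no conflict. The incidence vectors of schedules form the set $\mathbf H$ of binary solutions of

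$$\sum_{v:\ s(v)\le t<e(v)}X_v\le1\qquad\forall t,\tag{2}$$

$$X_u+X_v\le1\qquad\forall\text{ conflicting }u,v.\tag{3}$$

We study $\mathbf P=\operatorname{conv}(\mathbf H)$, the single-unit polytope in the facet theorem of Velez et al. (2017). As in that theorem, tasks may be repeated, and demand constraints are not included. Models that require a changeover only between consecutive runs have a different feasible set when the triangle inequality fails, and we do not consider them.

### 2.2. Assumptions and Literature Formulations

Velez et al. use the following assumptions.

**Assumption 1.** $\sigma_{ii'}<\min\{\tau_i,\tau_{i'}\}$.

**Assumption 2.** $\sigma_{ii''}<\sigma_{ii'}+\tau_{i'}+\sigma_{i'i''}$.

**Assumption 3.** $\sigma_{ii}=0$.

Their formulations keep (2) and replace (3) by polynomially many other inequalities in $X$. Assumption 1 does not imply Assumption 2. For example, take processing times $9,3,9$, with $\sigma_{13}=8$ and all other changeover times zero. We use these assumptions only where stated.

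### 2.3. Size, Gap and Depth

A *formulation* is a linear system in $X$ and additional continuous variables whose projection $\mathbf Q\subseteq[0,1]^{\mathbf V}$ has $\mathbf H$ as its set of integer points. Its *size* is the number of inequalities. A *semidefinite formulation* uses a linear matrix inequality instead, and its size is the order of the matrix. Linear formulations are the diagonal case.

The *gap* is the least $\gamma$ with $\mathbf Q\subseteq\gamma\mathbf P$. Subsets of schedules are schedules, so the gap is also the largest ratio of the relaxation bound to the optimum over nonnegative run profits. Gap 1 means $\mathbf Q=\mathbf P$.

Let $\mathbf D$ be a finite nonempty set of positive integers. Let $f$ be a nonnegative integer-valued function on $\mathbf D\times\mathbf D$ that is nondecreasing in each argument. An instance *obeys* $(f,\mathbf D)$ if $\tau_i\in\mathbf D$ and $\sigma_{ii'}\le f(\tau_i,\tau_{i'})$ for all $i,i'$.

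A sequence $\theta_1,\dots,\theta_k\in\mathbf D$ is *linked* if

$$\sum_{p<j<q}\theta_j<f(\theta_p,\theta_q)\qquad\forall p<q.\tag{4}$$

The *depth* $\kappa$ of $(f,\mathbf D)$ is the greatest length of a linked sequence. It is the largest number of back-to-back runs that the bound allows to conflict pairwise.

## 3. Proposed Formulations

### 3.1. Recursions

Both formulations use the construction of Martin et al. (1990). A *recursion* has finitely many states, including a root, and finitely many rules. A rule $\rho$ belongs to one state, outputs a set $\mathbf O_\rho$ of runs, and calls two states. No state can call itself, directly or indirectly. A *derivation* starts at the root and, at each call, either stops or applies a rule of the called state.

Let $\mu_{\rho q}$ be the number of times rule $\rho$ calls state $q$. With variables $Y_\rho\ge0$, consider

$$\sum_{\rho\text{ of }q}Y_\rho\le\mathbb 1[q=\text{root}]+\sum_\rho\mu_{\rho q}Y_\rho\quad\forall q,\qquad X_v=\sum_{\rho:\,v\in\mathbf O_\rho}Y_\rho\quad\forall v.\tag{5}$$

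**Lemma 1:** The projection of (5) onto $X$ is the convex hull of the vectors that count the outputs of derivations.

**Proof:** The rule counts of a derivation satisfy (5). Conversely, let $Y$ be feasible and let $Z_q$ be the right-hand side for state $q$. At each call of $q$, apply rule $\rho$ with probability $Y_\rho/Z_q$ and otherwise stop. If $Z_q=0$, always stop. By induction along the acyclic order, the expected number of calls of $q$ is $Z_q$ and the expected number of uses of $\rho$ is $Y_\rho$. Hence $X$ is the expected output. ■

### 3.2. Formulation (L)

A left-to-right recursion would remember every run whose changeover may still be pending. Even under Assumption 1 their number is unbounded, as back-to-back runs of lengths $3^k,3^{k-1},\dots,3$ show. We instead place the longest run first, as in a Cartesian tree (Vuillemin, 1980).

Add two dummy runs $\bot,\top$ of infinite length, with $\bot\to\top$ and $\bot\to v\to\top$ for all $v\in\mathbf V$. Introduce $Y_{uwv}\ge0$ whenever $w\in\mathbf V$, $u\to w$, $w\to v$, $u\to v$ and $|w|\le\min\{|u|,|v|\}$. Formulation (L) is

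$$\sum_wY_{uwv}\le\mathbb 1[(u,v)=(\bot,\top)]+\sum_zY_{uvz}+\sum_zY_{zuv}\quad\forall\,u\to v,\tag{6}$$

$$X_w=\sum_{u,v}Y_{uwv}\quad\forall w\in\mathbf V.\tag{7}$$

**Theorem 1:** Under Assumption 1 alone, (L) has size $O(N^3)$ and projects onto $\mathbf P$.

**Proof:** Formulation (L) is (5) for a recursion whose states are the pairs $u\to v$, with root $(\bot,\top)$. Rule $(u,w,v)$ belongs to $(u,v)$, outputs $w$, and calls $(u,w)$ and $(w,v)$. Every schedule can be derived by always choosing a longest run of the schedule between $u$ and $v$.

Conversely, consider a derivation from $(u,v)$. List $u$, the outputs from left to right, and $v$. We show by induction that no output is longer than $\min\{|u|,|v|\}$, and that $u'\to v'$ whenever $u'$ precedes $v'$ in the list.

Both claims are clear if the derivation stops. Otherwise let $w$ be the output of its first rule. The length claim follows from the two subderivations. So does $u'\to v'$, unless $w$ lies strictly between $u'$ and $v'$. In that case the relation holds by definition if $(u',v')=(u,v)$ or if one of them is a dummy. In all remaining cases, one of $u',v'$ is an output of a subderivation and is no longer than $w$. Thus

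$$s(v')-e(u')\ge|w|\ge\min\{|u'|,|v'|\}>\sigma_{u'v'}.$$

The outputs are therefore distinct and form a schedule. Lemma 1 completes the proof. ■

### 3.3. Formulation (Z)

Now let the instance obey $(f,\mathbf D)$, with depth $\kappa$. The *zone* of a run $v$ is the open interval

$$\mathbf Z(v)=\big(s(v)-\kappa|v|,\ s(v)+\kappa|v|\big).$$

A *region* is a set $\mathbf R(a,b)=\{v:\mathbf Z(v)\subseteq(a,b)\}$, where $a<b$ are real. Both $\mathbf V$ and $\emptyset$ are regions. A nonempty region is determined by the leftmost and rightmost endpoints of its zones, so there are at most $N^2+1$ regions.

Let $\partial\mathbf R$ be the set of runs outside $\mathbf R$ that conflict with some run in $\mathbf R$. A *split* of a nonempty region $\mathbf R$ is a pair of disjoint regions $\mathbf R_1,\mathbf R_2\subsetneq\mathbf R$ with no conflict between them. Its *bag* is

$$\mathbf B=(\mathbf R\cup\partial\mathbf R)\setminus(\mathbf R_1\cup\mathbf R_2).$$

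A run in $\partial\mathbf R_j$ lies in $\mathbf R\cup\partial\mathbf R$ but in neither $\mathbf R_1$ nor $\mathbf R_2$. Hence

$$\partial\mathbf R_1\cup\partial\mathbf R_2\subseteq\mathbf B.\tag{8}$$

A *split tree* of a region is obtained by splitting repeatedly until all regions are empty. The following structural result is proved in Appendix 1.

**Proposition 1:** For every schedule $\mathbf S$, there is a split tree of $\mathbf V$ in which each bag contains at most $28\kappa$ runs of $\mathbf S$.

Dynamic programming over bags that meet stable sets in few vertices is well known (e.g., Dallard et al., 2024). Here the tree depends on the schedule, so the recursion chooses the splits as well. For an integer $\omega\ge1$, it is defined as follows.

1. A state is a pair $(\mathbf R,\mathbf E)$, where $\mathbf R$ is a region and $\mathbf E\subseteq\partial\mathbf R$ is a schedule with at most $\omega$ runs. The root is $(\mathbf V,\emptyset)$.
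2. A rule chooses a split $(\mathbf R_1,\mathbf R_2)$ of $\mathbf R$ and a set $\mathbf C\subseteq\mathbf R\setminus(\mathbf R_1\cup\mathbf R_2)$ such that $\mathbf E\cup\mathbf C$ is a schedule with at most $\omega$ runs.
3. The rule outputs $\mathbf C$ and calls $(\mathbf R_j,(\mathbf E\cup\mathbf C)\cap\partial\mathbf R_j)$ for $j=1,2$.

Let $\mathbf P_\omega$ be the projection of (5) for this recursion. Given $\gamma\ge1$, set $\omega=\lceil28\kappa/\gamma\rceil$. Formulation (Z) consists of the condition $X\in\gamma\mathbf P_\omega$, constraints (3), and the bounds $0\le X\le1$.

**Theorem 2:** For every instance obeying $(f,\mathbf D)$ and every $\gamma\ge1$, (Z) is a formulation with gap at most $\gamma$ and size at most $(N+1)^{8+28\kappa/\gamma}$.

**Proof:** We first show $\mathbf P_\omega\subseteq\mathbf P$. We claim that a derivation from $(\mathbf R,\mathbf E)$ outputs distinct runs of $\mathbf R$ that form a schedule together with $\mathbf E$. This is clear if it stops. Otherwise, $\mathbf E\cup\mathbf C$ is a schedule, and the outputs in $\mathbf R_1$ do not conflict with those in $\mathbf R_2$. A run of $\mathbf E\cup\mathbf C$ that conflicts with an output in $\mathbf R_j$ would lie in $\partial\mathbf R_j$. It would then have been passed to that call, contradicting the induction hypothesis. The inclusion follows from Lemma 1.

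Next we show $\mathbf P\subseteq\gamma\mathbf P_\omega$. Fix a schedule $\mathbf S$ and its tree from Proposition 1. We color $\mathbf S$ with $28\kappa$ colors so that the colors within each bag are distinct. Every run belongs to $\mathbf R\setminus(\mathbf R_1\cup\mathbf R_2)$ at exactly one node, and we color it there, working down from the root. By (8), the runs of $\mathbf S\cap\partial\mathbf R$ already have distinct colors. Enough colors remain for the other runs of $\mathbf S$ in the bag.

Let $\mathbf S'$ be the union of any $\omega$ color classes. It has at most $\omega$ runs in each bag. By (8), it is derived along the same tree by taking $\mathbf E=\mathbf S'\cap\partial\mathbf R$ and $\mathbf C=\mathbf S'\cap(\mathbf R\setminus(\mathbf R_1\cup\mathbf R_2))$.

Averaging over all choices of $\omega$ colors shows that $\mathbf P_\omega$ contains $\omega/(28\kappa)$ times the incidence vector of $\mathbf S$. Since $\omega/(28\kappa)\ge1/\gamma$ and $0\in\mathbf P_\omega$, the second inclusion follows. Constraints (3) exclude all binary points outside $\mathbf H$.

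Finally, there are at most $(N^2+1)(N+1)^\omega$ states and $(N^2+1)^3(N+1)^\omega$ rules. Including (3) and the bounds, the size is at most $(N+1)^{\omega+7}$. ■

## 4. Limits on the Tightness of Formulations

### 4.1. Without Additional Variables

The additional variables in (L) are essential, even under all three assumptions. In the worst case, a polynomial-size formulation in $X$ alone is asymptotically no tighter than omitting the changeover constraints. This applies to all five formulations of Velez et al. (2017).

**Proposition 2:** Under Assumption 1, every $X\ge0$ satisfying (2) lies in $3\mathbf P$. For every $m$, there is an instance with $3m$ tasks and $T=13$, satisfying Assumptions 1–3, for which any linear formulation in $X$ alone with gap $\gamma<3$ has at least $\exp\big(2m(1/\gamma-1/3)^2\big)$ inequalities.

**Proof:** The matrix of (2) is an interval matrix, so the vertices of its polytope correspond to sets of nonoverlapping runs. In such a set, Assumption 1 implies that a shortest run conflicts only with its immediate predecessor and successor. Removing this run and using induction partitions the set into three schedules. This proves the first claim.

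For the second, take $m$ families, each with three tasks of lengths $5,3,5$. Changeover times are zero within a family and $\min\{\tau_i,\tau_{i'}\}-1$ between families. Assumptions 1 and 3 are immediate. In Assumption 2, the left side is zero if $i$ and $i''$ share a family. Otherwise it is at most 4, while the right side is at least $2+3$.

Designate the runs in which the three tasks of each family start at times $0,5,8$, respectively. The designated runs of one family form a schedule. Designated runs of different families conflict.

Fix $\lambda\in(\gamma,3)$. Choose one designated run from each family, independently and uniformly. Set $X_v=\lambda/m$ for the chosen runs and $X_v=0$ otherwise. The chosen runs conflict pairwise, so $X\notin\gamma\mathbf P$. As $\mathbf P$ is full-dimensional, $X$ violates an inequality of the formulation.

Consider one inequality $\alpha\cdot X\le\beta$. It is valid for $\mathbf P$, so the positive parts of the three designated coefficients of any family sum to at most $\beta$. If $\beta=0$, it is never violated. If $\beta>0$, the positive parts of the chosen coefficients, divided by $\beta$, are independent variables in $[0,1]$ with means at most $1/3$.

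A violation requires their average to exceed $1/\lambda$. By Hoeffding's inequality, this has probability at most $\exp(-2m(1/\lambda-1/3)^2)$. Apply the union bound and let $\lambda$ decrease to $\gamma$. ■

### 4.2. With Additional Variables

The exponent in Theorem 2 cannot be improved by more than a constant factor.

**Theorem 3:** There are absolute constants $c,c_0>0$ with the following property. Let $(f,\mathbf D)$ have depth $\kappa$, and let $\gamma\ge1$, $n\ge(2\kappa)^{c_0}$ and $T\ge\kappa\max\mathbf D$. There is an instance with $n$ tasks and $T$ start times, obeying $(f,\mathbf D)$ and Assumption 3, for which every linear or semidefinite formulation with gap at most $\gamma$ has size at least

$$n^{c(1+\kappa/\gamma)}.$$

The proof, in Appendix 2, uses no complexity assumption. A linked sequence provides $\kappa$ time slots between which arbitrary conflicts can be imposed. Tasks in these slots encode partial solutions of a system of parity equations, and changeovers enforce their consistency.

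## 5. Relative Strength of the Assumptions

Let $\phi$ be a nonnegative function of two positive reals, nondecreasing in each argument. We call $\phi$ *scale-invariant* if $\phi(\lambda a,\lambda b)=\lambda\phi(a,b)$ for all $\lambda>0$. The condition $\sigma_{ii'}\le\phi(\tau_i,\tau_{i'})$ is then independent of the unit of time. Let $\kappa_\phi(L)$ be the depth for $f=\lfloor\phi\rfloor$ and $\mathbf D=\{1,\dots,L\}$.

**Table 1.** Depth and worst-case formulation size for several bounds.

| Bound $\phi(a,b)$ | Depth $\kappa_\phi(L)$ | Size for gap $\gamma$ |
|---|---|---|
| $\varepsilon\min\{a,b\}$, $\varepsilon>0$ | $\Theta(1+\varepsilon)$ | $N^{\Theta(1+\varepsilon/\gamma)}$ |
| $2ab/(a+b)$ | $\Theta(1)$ | $N^{\Theta(1)}$ |
| $\sqrt{ab}$ | $\Theta(\log\log L)$ | $N^{\Theta(1+(\log\log N)/\gamma)}$ |
| $(a+b)/2$, $\max\{a,b\}$, or $a$ | $\Theta(\log L)$ | $N^{\Theta(1+(\log N)/\gamma)}$ |

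**Proposition 3:** For large $L$, the depths are as in Table 1.

**Proof:** *Minimum and harmonic mean.* Let $\phi\le\varepsilon\min$. In a linked sequence of length $k\ge3$, let $\theta_p$ be a smallest term among $\theta_2,\dots,\theta_{k-1}$. Condition (4) for $(1,p)$ and $(p,k)$ gives $p-2<\varepsilon$ and $k-1-p<\varepsilon$. Thus

$$\kappa_\phi(L)\le2\lceil\varepsilon\rceil+1.\tag{9}$$

For $\phi=\varepsilon\min$, a sequence of $\lfloor\varepsilon\rfloor+1$ ones is linked. The harmonic mean is at most $2\min$.

*Remaining upper bounds.* Take a smallest term of a linked sequence. Read the terms on one side of it outward and divide them by it, obtaining $x_1,\dots,x_m\in[1,L]$.

For the geometric mean, (4) gives $x_1+\dots+x_{j-1}<\sqrt{x_j}$. Hence $x_3>4$ and $x_j>x_{j-1}^2$, so $m\le2+\log_2\log_2L$. For $\phi\le\max$, it gives $x_1+\dots+x_{j-1}<x_j$. The partial sums then at least double, so $m\le2+\log_2L$. The same bounds hold on the other side.

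*Remaining lower bounds.* The sequence $\theta_j=2^{4^j}$ is linked for the geometric mean, because

$$\sum_{j<q}\theta_j<2\theta_{q-1}\le\theta_{q-1}^2=\sqrt{\theta_q}.$$

The sequence $\theta_j=4^j$ satisfies $\sum_{j<q}\theta_j<\theta_q/2$, so it is linked for the arithmetic mean and the maximum. Its reverse is linked for $\phi(a,b)=a$. In each case we keep the terms that are at most $L$. ■

**Corollary 1:** Fix $\phi$ from Table 1. Consider all instances with at most $N$ runs, $\tau_i\le T$ and $\sigma_{ii'}\le\phi(\tau_i,\tau_{i'})$. For sufficiently large $N$ and every $\gamma\ge1$, the worst-case minimum size of a formulation with gap at most $\gamma$ is as in Table 1. This holds for both linear and semidefinite formulations.

**Proof:** For the upper bounds, apply Theorem 2 with $L=N$. For the lower bounds, apply Theorem 3 with $n=T=\lfloor N^{1/2}\rfloor$ and $L=\lfloor N^{1/4}\rfloor$. Its hypotheses hold for large $N$ because $\kappa_\phi(L)=O(\log N)$. ■

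The last result covers all scale-invariant bounds, including those that exceed the minimum by an arbitrarily slowly growing factor.

**Theorem 4:** Let $\phi$ be nonnegative, nondecreasing and scale-invariant. For the class of instances with $\sigma_{ii'}\le\phi(\tau_i,\tau_{i'})$, the following are equivalent.

(a) There are linear formulations with gap 1 and size polynomial in $N$.

(b) There are semidefinite formulations with bounded gap and size polynomial in $N$.

(c) There is an $\varepsilon>0$ such that $\phi(a,b)\le\varepsilon\min\{a,b\}$ for all $a,b$.

**Proof:** Theorem 2 and (9) show that (c) implies (a). Clearly (a) implies (b).

Suppose that (c) fails. Since $\phi(a,b)=a\,\phi(1,b/a)=b\,\phi(a/b,1)$, at least one of $\phi(1,x)$ and $\phi(x,1)$ is unbounded. In the first case, set $\theta_1=1$ and successively choose integers $\theta_q$ with

$$\phi(1,\theta_q)\ge1+\sum_{j<q}\theta_j.$$

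Every initial segment of this sequence is linked. In the second case, use the reversed construction. Thus $\kappa_\phi(L)$ is unbounded.

Fix $\gamma$ and $L$, set $T=L\,\kappa_\phi(L)$, and let $n$ grow. Theorem 3 requires size at least $(N/T)^{c\,\kappa_\phi(L)/\gamma}$. The exponent can be made arbitrarily large by the choice of $L$, so (b) fails. ■

## 6. Conclusions

For the single-unit changeover polytope, Assumption 1 alone gives a convex hull formulation of cubic size. Additional variables are necessary for this, since polynomially many inequalities in $X$ leave a worst-case gap tending to 3. Without the triangle inequality, Assumption 1 can be relaxed by any constant factor while keeping polynomial size. Every weaker nondecreasing scale-invariant bound rules out a bounded gap at polynomial size, even for semidefinite formulations.

These are worst-case results for profits that may depend on the start time. They do not determine the gaps for makespan or tardiness in models with demand constraints. We have not optimized the constants in the exponents or tested the formulations computationally.

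## Appendix 1: Proof of Proposition 1

We need two consequences of the definition of depth. The second resembles the analysis of the longer neighbors of a link by Halldórsson and Tonoyan (2015).

**Lemma 2:** Conflicting runs have intersecting zones.

**Proof:** Let $u,v$ conflict, with $s(u)\le s(v)$, and let $\theta=\max\{|u|,|v|\}$. A sequence of $\kappa+1$ copies of $\theta$ is not linked, so $f(\theta,\theta)\le(\kappa-1)\theta$. Hence $s(v)-s(u)<|u|+\sigma_{uv}\le\kappa\theta$. The start of one run therefore lies in the zone of the other. ■

**Lemma 3:** Let $\mathbf S$ be a schedule, $z$ a real number and $m>0$. Call a run *long* if its length exceeds $m$, and *short* otherwise. At most $\kappa$ long runs of $\mathbf S$ start before $z$ and conflict with a short run of $\mathbf V$ that starts at or after $z$. The same holds with the two sides of $z$ exchanged.

**Proof:** List these long runs as $u_1,\dots,u_k$ in time order, and let $v_p$ be a corresponding short run for $u_p$. Let $p<q$. In the first case,

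$$\sum_{p<j<q}|u_j|\le s(u_q)-e(u_p)<s(v_p)-e(u_p)<f(|u_p|,|v_p|)\le f(|u_p|,|u_q|).$$

In the second case $e(v_q)<z+m<e(u_p)$, so

$$\sum_{p<j<q}|u_j|\le s(u_q)-e(u_p)<s(u_q)-e(v_q)<f(|v_q|,|u_q|)\le f(|u_p|,|u_q|).$$

In both cases $|u_1|,\dots,|u_k|$ is linked, so $k\le\kappa$. ■

**Proof of Proposition 1:** Let $h(z,m)$ count the runs of $\mathbf S$ of length at most $m$ whose zones contain $z$. Call an interval $(a,b)$ *good* if, for $m=(b-a)/(2\kappa)$,

$$h(a,m)\le8\kappa\quad\text{and}\quad h(b,m)\le8\kappa.$$

An interval containing all zones is good. It therefore suffices to construct a suitable split tree of $\mathbf R=\mathbf R(a,b)$ for every good interval.

Every run in $\mathbf R$ has length at most $m$, so $\mathbf R$ is empty when $m<1$. We proceed by induction, reducing the interval length to at most $3/4$ of its value at each step.

*Choosing the split.* Choose $z$ uniformly from the middle half of $(a,b)$, which has length $\kappa m$. Consider the runs of $\mathbf S$ of length at most $m$ whose zones meet this middle half. They start within an interval of length $3\kappa m$ and do not overlap. Their total length is therefore at most $3\kappa m+m\le4\kappa m$.

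The zone of such a run $v$ contains $z$ with probability at most $2|v|/m$. Thus the expectation of $h(z,m)$ is at most $8\kappa$. Fix $z$ with $h(z,m)\le8\kappa$.

Since $h$ is nondecreasing in $m$, both $(a,z)$ and $(z,b)$ are good. By induction, their regions $\mathbf R_1,\mathbf R_2$ have suitable trees. If one of them equals $\mathbf R$, we use its tree. Otherwise they form a split of $\mathbf R$ by Lemma 2, and it remains to count the runs $u\in\mathbf S$ in its bag.

*Runs with $|u|\le m$.* If $u\in\mathbf R\setminus(\mathbf R_1\cup\mathbf R_2)$, its zone contains $z$. If $u\in\partial\mathbf R$, its zone meets $(a,b)$ by Lemma 2 but is not contained in it, so it contains $a$ or $b$. There are at most $24\kappa$ such runs.

*Runs with $|u|>m$.* These runs lie in $\partial\mathbf R$. By Lemma 3, at most $\kappa$ start before $a$, and at most $\kappa$ start at or after $b$. At most $2\kappa$ start in $[a,b)$, because their starts are more than $m$ apart.

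The total is at most $28\kappa$. ■

## Appendix 2: Proof of Theorem 3

### A2.1. Tools

The psd rank of a nonnegative matrix $M$ is the least order of positive semidefinite matrices $U_x,W_y$ with $M_{xy}=\operatorname{tr}(U_xW_y)$. Its square is at least the rank of $M$. We use two known results.

**Factorization theorem** (Yannakakis, 1991; Gouveia et al., 2013; Braun et al., 2019). Suppose that $\mathbf Q$ is the projection of a linear or semidefinite system of size $\psi$. Any matrix of slacks of inequalities valid for $\mathbf Q$, evaluated at points of $\mathbf Q$, has psd rank at most $\psi+1$.

A finite family of binary strings is *$k$-wise uniform* if a uniformly chosen member is uniformly distributed on every set of at most $k$ coordinates.

**Rank bound** (Pelleriti and Pokutta, 2026, Main Theorem 1). There are absolute constants $c_1,c_2>0$ with the following property. Let $(\xi_x)$ and $(\zeta_y)$ be $2d$-wise uniform families of strings of the same length, with $d\ge1$. Let $M_{xy}=F_y(\xi_x)\in[0,1]$, where each $F_y$ is a real polynomial of degree at most $d$. For $0<\eta<1$, obtain $\tilde\zeta_y$ by flipping each bit of $\zeta_y$ independently with probability $(1-\eta^2)/2$. If $\mathbb E\,F_y(\tilde\zeta_y)\le-\delta<0$, with $y$ uniform, then

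$$c_2\,(\operatorname{rank}_{\rm psd}M)^2\ge\delta\exp\big(c_1d(1-\eta)^{3/2}\big).$$

Pelleriti and Pokutta apply this bound to constant-size blocks of parity equations, which handles every fixed gap. To obtain the dependence on $\gamma$, we use sampled blocks of logarithmic size and reward approximate agreement. The sampling idea follows Chalermsook et al. (2017), and the encoding by consistent partial assignments is due to Feige et al. (1996).

We also need a standard property of random sparse systems.

**Lemma 4:** For every $\nu\ge1$, there are a matrix $A\in\mathbb F_2^{13\nu\times\nu}$ with at most three ones per row and a vector $z^0$ such that:

(i) any set of at most $10^{-6}\nu$ rows is linearly independent;

(ii) for every $y$, at least one third of the coordinates of $z^0+Ay$ equal 1.

**Proof:** Choose each row independently as the sum of three independent uniform unit vectors. If $j$ given rows sum to zero, their $3j$ indices can be matched into equal pairs. This has probability at most $(3j/\nu)^{3j/2}$. Hence (i) fails with probability at most

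$$\sum_{1\le j\le10^{-6}\nu}\Big(\frac{13e\nu}{j}\Big)^j\Big(\frac{3j}{\nu}\Big)^{3j/2}\le\sum_{j\ge1}5^{-j}<1.$$

Fix $A$ satisfying (i), and choose $z^0$ uniformly. By Hoeffding's inequality, (ii) fails with probability at most $2^\nu e^{-13\nu/18}<1$. ■

### A2.2. Blocks

Let $c_0\ge180$, and set

$$C=2\cdot10^6,\qquad \ell=\lfloor\log_9n\rfloor,\qquad r=\Big\lfloor\frac{\kappa}{72C\gamma}\Big\rfloor.$$

Then $\ell\ge(\ln n)/5$ and $\kappa\le e^{\ell/36}$. Assume for now that $r\ge1$, and put

$$d=r\ell,\qquad\nu=Cd,\qquad\beta=36Cr.$$

Thus $2d=10^{-6}\nu$, $\nu=\beta\ell/36$ and $\gamma\beta\le\kappa/2$. Take $A$ and $z^0$ from Lemma 4.

Choose $\kappa$ blocks independently, each a list of $\ell$ independent uniform row indices. Entries of a block are always counted with multiplicity. Call a block *quiet for $y$* if $z^0+Ay$ equals 1 at no more than $\ell/6$ of its entries.

For fixed $y$, a block is quiet with probability at most $e^{-\ell/18}$, by Lemma 4(ii) and Hoeffding's inequality. The probability that some $y$ has at least $\beta$ quiet blocks is at most

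$$2^\nu\kappa^\beta e^{-\beta\ell/18}<e^{\beta\ell/36}\,e^{\beta\ell/36}\,e^{-\beta\ell/18}=1.$$

Fix blocks for which every $y$ has fewer than $\beta$ quiet blocks.

### A2.3. The Instance

Let $\theta_1,\dots,\theta_\kappa$ be linked. The rows in block $p$ involve at most $3\ell$ of the $\nu$ variables. For each assignment $\alpha$ to these variables, create a task $(p,\alpha)$ with processing time $\theta_p$. There are at most $\kappa8^\ell\le9^\ell\le n$ such tasks. Add tasks with processing time $\theta_1$ until there are exactly $n$.

If $p<q$ and $\alpha,\alpha'$ disagree on a common variable, set

$$\sigma_{(p,\alpha),(q,\alpha')}=1+\sum_{p<j<q}\theta_j\le f(\theta_p,\theta_q).$$

All other changeover times are zero. The instance obeys $(f,\mathbf D)$ and Assumption 3.

The *designated run* of task $(p,\alpha)$ starts at $\sum_{j<p}\theta_j$. It ends by time $T$. Two distinct designated runs conflict exactly when they have the same $p$ or their assignments disagree. Hence each $y\in\mathbb F_2^\nu$ defines a schedule $\mathbf S_y$, consisting of the $\kappa$ designated runs given by the restrictions of $y$. Conversely, the designated runs of any schedule are contained in some $\mathbf S_y$.

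### A2.4. The Slack Matrix

For $x,y\in\mathbb F_2^\nu$, let $\xi_x=z^0+Ax$ and $\zeta_y=Ay$. Both families are $2d$-wise uniform by Lemma 4(i).

Define a profit vector $\pi^x$ as follows. The designated run of $(p,\alpha)$ has profit 1 if $\alpha$ violates at most $\ell/6$ of the equations of the system $Ay=\xi_x$ listed in block $p$. All other profits are zero.

The profit of $\mathbf S_y$ is the number of blocks that are quiet for $x+y$. Every schedule therefore has profit below $\beta$. It follows that

$$\frac{\pi^x\cdot X}{\kappa}\le\frac12$$

is valid for every formulation with gap at most $\gamma$. Its slack at $\mathbf S_y$ is $M_{xy}=F_y(\xi_x)\in[0,1]$, where

$$F_y(z)=\frac12-\frac1\kappa\sum_{p=1}^\kappa\mathbb 1\big[z\text{ and }\zeta_y\text{ differ at no more than }\ell/6\text{ entries of block }p\big].$$

Each summand depends on at most $\ell$ bits of $z$, so $F_y$ has degree at most $\ell\le d$.

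Take $\eta^2=11/12$, so that each bit is flipped with probability $1/24$. By Markov's inequality, a block has more than $\ell/6$ flipped entries with probability at most $1/4$. Hence $\mathbb E\,F_y(\tilde\zeta_y)\le\frac12-\frac34=-\frac14$.

Let $\psi$ be the size of the formulation. The two results in §A2.1 and the inequality $d\ge r(\ln n)/5$ give

$$(\psi+1)^2\ge c_3\,n^{c_4r}\tag{10}$$

for absolute constants $c_3,c_4\in(0,1]$. If $r=0$, we instead use any instance with processing times in $\mathbf D$ and zero changeover times, and (10) holds trivially.

In both cases, the slacks of the inequalities $X_v\ge0$ at the one-run schedules form an identity matrix of order $N$. Thus also $(\psi+1)^2\ge N\ge n$. Multiplying the two bounds gives

$$(\psi+1)^4\ge c_3\,n^{c_4(1+r)},\qquad\text{where}\quad1+r\ge\frac{1+\kappa/\gamma}{1+72C}.$$

Since $n\ge2^{c_0}$, a sufficiently large absolute constant $c_0$ absorbs the factor $c_3$ and the additive 1. This yields $\psi\ge n^{c(1+\kappa/\gamma)}$ for an absolute constant $c>0$. ■
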